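# UNDERTOW: The Cumulative Leeway of One Byzantine Worker on Convex Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The guarantees behind AGGREGATHOR (Damaskinos et al., 2019) limit what an adversary can do to one gradient. We determine what it can do to the model.

We consider SGD with small learning rates on a convex cost with Lipschitz gradient, started at distance 1 from a minimizer. The aggregated gradient has relative bias at most $\sin\alpha$, for a fixed $\alpha\in(0,\pi/2)$, and a bounded relative second moment. Once the learning rates have summed to $S$, the worst-case distance to that minimizer is of order $S^{\sin^2(\alpha/2)}$ and the worst-case excess cost is of order $S^{-\cos\alpha}$. Both orders are attained in dimension $O(\log^2S)$. With no limit on time, the worst-case distance in dimension $d$ is $\exp\exp\exp\Theta(d)$.

Both lower bounds are realized by a single Byzantine worker that only sends gradients a correct worker could have computed. They hold for a class of memoryless rules that contains MULTI-KRUM, BULYAN and the median. The second one persists when the relative gradient noise is exponentially small in $d$.

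## 1 INTRODUCTION

A server that trains a model with many workers cannot check every gradient it receives. Robust aggregation offers a substitute for checking. When the noise of the correct workers is small compared with the true gradient, a rule such as Krum keeps the expected update within an angle $\alpha$ of that gradient (Blanchard et al., 2017).

Damaskinos et al. (2019) built AGGREGATHOR on this principle. Their adversary aims to change the state to which training converges. They call a rule *weakly* resilient if the parameters still converge to a stationary point. They call it *strongly* resilient if it also cuts the adversary's *leeway* on each coordinate of the update to $O(1/\sqrt d)$. They further state that, without Byzantine workers, their rules are slower than averaging by a factor that depends only on the numbers of workers.

The leeway in these statements concerns one step, whereas the adversary's goal concerns the whole run. Convex costs are the natural place to hope for a guarantee about the whole run. They have no bad local minima, and unbiased SGD with small steps does not move away from any minimizer in mean square. Can the results be extended there, to a model that stays near the fault-free one, or to a constant slowdown under attack?

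We show that they cannot, and we measure the failure. We present UNDERTOW, an attack by one worker, together with convex costs on which it has the following effects when the learning rates are small enough.

- **The exponent of convergence changes.** After a total step size $S$, the excess cost is of order $S^{-\cos\alpha}$ instead of $O(1/S)$. The model has drifted to distance of order $S^{\sin^2(\alpha/2)}$. Both exponents are exact (Theorem 1).
- **The final model is triply exponentially far.** In dimension $d$, it ends at distance $\exp\big(2^{2^{d/2-O(\log(2/\alpha))}}\big)$ from the origin, while the fault-free run stays at distance at most 1 in mean square. Three exponentials are also an upper bound (Theorem 2).

We fix the setting in §2, describe the attack in §3 and state the bounds in §4. We discuss earlier work in §5 and the limits of the results in §6. The proofs follow the references.

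## 2 BACKGROUND AND PRELIMINARIES

### 2.1 Stochastic Gradient Descent

A *cost* is a convex function $Q:\mathbb R^d\to\mathbb R$ with an $L$-Lipschitz gradient and a minimizer $x^*$. We normalize $Q(x^*)=0$.

At step $k$, each correct worker sends an independent unbiased estimate $G$ of $g_k=\nabla Q(x_k)$. The server applies a gradient aggregation rule (GAR) $F$ to the $n$ vectors it receives, obtains $V_k$, and sets
$$x_{k+1}=x_k-\gamma_kV_k .$$
The learning rates $\gamma_k>0$ are deterministic and have an infinite sum. We write $S_K=\sum_{k<K}\gamma_k$.

The estimator has *noise level* $\nu$ if $\mathbb E\|G-\nabla Q(x)\|^2\le\nu^2\|\nabla Q(x)\|^2$ at every $x$. The convergence analysis of Damaskinos et al. (2019, Lemma 2) assumes $\eta(n,f)\,\nu<1$, where $\eta$ is an explicit function of $n$ and of the tolerated number $f$ of Byzantine workers.

### 2.2 Byzantine Resilience

Let $\mathbb E_k$ denote expectation given the history before step $k$.

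**Definition 1.** Let $0\le\alpha<\pi/2$ and $B\ge1$. An execution is an *$(\alpha,B)$-run* if, at every step,
$$\|\mathbb E_kV_k-g_k\|\le\sin\alpha\,\|g_k\|,\qquad \mathbb E_k\|V_k\|^2\le B^2\|g_k\|^2 .$$

Blanchard et al. (2017) and Damaskinos et al. (2019, Lemma 1) argue $(\alpha,f)$-resilience through the first inequality. The second follows from their moment condition when the noise level is bounded. Our upper bounds assume Definition 1 and our constructions verify it directly, so we use none of their lemmas.

### 2.3 Algorithms

**Definition 2.** A GAR is *affine on pairs* if there is a function $\theta:\{\pm1\}^n\to\mathbb R$ such that, for all $d$, all $g,e\in\mathbb R^d$ and all signs $s$,
$$F(g+s_1e,\dots,g+s_ne)=g+\theta(s)\,e .$$

Averaging, MULTI-KRUM, BULYAN, the trimmed mean, and the coordinate-wise and geometric medians all qualify. Here ties between workers are broken by index, and a median that is not unique is taken at the midpoint. Indeed, on such inputs every distance these rules compare is a function of $s$ times $\|e\|$, or times $|e_i|$ in coordinate $i$. Medians and averages commute with affine maps of the line.

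Replacing $(s,e)$ by $(-s,-e)$ shows that $\theta$ is odd. Taking $e=0$ gives $F(v,\dots,v)=v$, hence $\theta(1,\dots,1)=1$. For uniform $s$, put
$$M=\max|\theta|,\qquad \beta=\max_i\tfrac12\,\mathbb E\big|\theta(s^{i\to+1})-\theta(s^{i\to-1})\big| ,$$
where $s^{i\to\pm1}$ is $s$ with its $i$-th sign set to $\pm1$.

We call $\beta$ the *influence* of the rule. On a monotone path from $(-1,\dots,-1)$ to $(1,\dots,1)$, some edge changes $\theta$ by at least $2/n$. Therefore
$$\beta\ge 2^{1-n}/n. \tag{1}$$

## 3 DESIGN OF UNDERTOW

### 3.1 Threat Model

As in AGGREGATHOR, the server is correct, and the adversary knows the cost and sees the correct gradients. It controls one worker, whose index attains the maximum in the definition of $\beta$.

The data consist of two equally likely samples with losses $Q\pm R/\beta$, where $R$ is smooth and compactly supported. Only their mean $Q$ is required to be convex. A correct worker thus sends $\nabla Q\pm\nabla R/\beta$ with a fair sign. The Byzantine worker also sends one of these two vectors, and deviates only in how it picks the sign.

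### 3.2 From a Sign to a Trajectory

If the Byzantine worker picks the sign that maximizes $\theta$, the expected update is $\nabla Q+\nabla R$. A suitable $R$ then lets it impose any trajectory that stays within angle $\alpha$ of steepest descent.

**Lemma 1 (Steering).** *Let $F$ be affine on pairs, let $0<\alpha<\pi/2$, and put*
$$\nu=4\sin\alpha/\beta,\qquad B=1+M\nu. \tag{2}$$
*Let $Q$ be a cost and $z:[a,b]\to\mathbb R^d$ a smooth arc with $z'\neq0$. Assume that $t\mapsto\nabla Q(z(t))$ is smooth and nonzero, and that $z'$ makes an angle at most $\alpha$ with $-\nabla Q(z)$. Let $a<0<t_1<b$ and $x_0=z(0)$. Then there are a function $R$ and a one-worker attack with the following properties.*

**(i)** *The noise level is $\nu$. The fault-free execution is a $(0,B)$-run, and the attacked execution is an $(\alpha,B)$-run.*

**(ii)** *Let $K$ be the first index with*
$$S_K\ge S(t_1):=\int_0^{t_1}\frac{\|z'\|^2}{|\langle z',\nabla Q(z)\rangle|}\,dt .$$
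*Under attack, $x_K\to z(t_1)$ in probability as $\sup_k\gamma_k\to0$.*

### 3.3 Choice of the Trajectory

On a convex cost, steepest descent can be almost orthogonal to the direction of a minimizer. A small error then turns it outward. Both of our trajectories are outward spirals that keep this situation going.

The first spiral is as fast as possible. It spends half of the angle $\alpha$ on keeping the cost high and the other half on moving outward.

The second goes as far as the dimension allows. It superposes helices of increasing frequency, one for each pair of coordinates. Most of these helices serve to square the exponential growth rate of the spiral. The last ones reduce the angle to $\alpha$.

## 4 LEEWAY OF UNDERTOW

### 4.1 Non-Byzantine Environment

Every minimizer $x^*$ satisfies $\langle g_k,x_k-x^*\rangle\ge\|g_k\|^2/L$. In a $(0,B)$-run with $\gamma_k\le2/(LB^2)$, it follows that
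$$\mathbb E_k\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\gamma_k\big(2/L-\gamma_kB^2\big)\|g_k\|^2\le\|x_k-x^*\|^2. \tag{3}$$
In both constructions below, $x^*=0$ and $\|x_0\|=1$. The same GAR on the same data therefore keeps $\mathbb E\|x_k\|^2\le1$ forever when nobody attacks.

### 4.2 Byzantine Environment

**Theorem 1 (Leeway and slowdown at a finite horizon).**

**(i)** *Consider an $(\alpha,B)$-run in any dimension, with $r=\|x_0-x^*\|$ and $\sum_{k<K}\gamma_k^2\le\big(\cos^2\alpha/(2LB^2)\big)^2$. Then*
$$\mathbb E\|x_K-x^*\|^2\le4r^2(1+LS_K)^{1-\cos\alpha},\qquad \mathbb E\,Q(x_K)\le2Lr^2(1+LS_K)^{-\cos\alpha}.$$

**(ii)** *Let $F$ be affine on pairs, let $0<\alpha<\pi/2$, and take $\nu,B$ from (2). For every $S\ge2$ there is a cost in dimension $O_\alpha(\log^2S)$, with $L=1$, $x^*=0$ and $\|x_0\|=1$, together with an estimator of noise level $\nu$ and a one-worker attack that produces an $(\alpha,B)$-run, such that the following holds. If $\sup_k\gamma_k$ is small enough and $K$ is the first index with $S_K\ge S$, then with probability at least $0.9$,*
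$$\|x_K\|^2\ge c_\alpha S^{1-\cos\alpha},\qquad Q(x_K)\ge c_\alpha S^{-\cos\alpha}.$$
*The constant $c_\alpha>0$ depends only on $\alpha$. The threshold on the learning rates may depend on $S$.*

**Impact on the slowdown.** By part (i) with $\alpha=0$, the fault-free run reaches expected cost of order $S^{-\cos\alpha}$ after a total step size $O(S^{\cos\alpha})$. At the same small constant learning rate, one Byzantine worker thus causes a slowdown of $\Omega(S^{1-\cos\alpha})$, which is unbounded.

This happens at every positive noise level, since $\alpha$ can be chosen from (2). The exponent is exact as a function of the angle of the run. We do not claim that (2) is the best relation between that angle and the noise level.

**Theorem 2 (Leeway at an infinite horizon).**

**(i)** *Let $F$ be affine on pairs, let $0<\alpha<\pi/2$, and take $\nu,B$ from (2). Assume that*
$$p:=\Big\lfloor\frac{d-3}2\Big\rfloor-\Big\lceil2\log_2\frac7{\sin\alpha}\Big\rceil\ge1 .$$
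*There is a $C^\infty$ cost on $\mathbb R^d$, with $x^*=0$ and $\|x_0\|=1$, together with an estimator of noise level $\nu$ and a one-worker attack that produces an $(\alpha,B)$-run, such that the following holds. If $\sup_k\gamma_k$ is small enough, then with probability at least $0.9$,*
$$\liminf_k\|x_k\|\ge\exp\big(2^{2^{p-1}}\big)-1 .$$

**(ii)** *Every $(\alpha,B)$-run on $\mathbb R^d$ with $\sum_k\gamma_k^2<\infty$ converges almost surely to a minimizer. If $\sum_k\gamma_k^2$ is small enough in terms of $\alpha$, $B$ and $L$, then with probability at least $0.9$,*
$$\sup_k\|x_k-x^*\|\le\exp\exp\exp\big(O_{\alpha,B}(d)\big)\,\|x_0-x^*\| .$$

**Impact on strong resilience.** Fix $n$ and take $\sin\alpha=2^{-d/8}$. Every aggregated vector then has an exponentially small relative error, far below the scale $1/\sqrt d$. Yet $p=d/4-O(1)$, so the final distance is still triply exponential.

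**A numerical instance.** AGGREGATHOR was evaluated with $n=19$ and $f=4$, for which the noise level $\nu=0.01$ satisfies $\eta\nu<1$. By (1), dimension $149$ already gives $p\ge5$, that is, a distance of at least $e^{65536}-1$. This is a statement about the limit of training. By Theorem 1(i), reaching such a distance takes an astronomically long time.

## 5 RELATED WORK

**Robust aggregation.** El Mhamdi et al. (2018) identified the $\sqrt d$ leeway of a single step and proposed BULYAN. Bareilles et al. (2026) bound the single-step error of MULTI-KRUM from both sides. Hiding an attack inside the noise of the correct workers is an idea of El Mhamdi et al. (2018) and Baruch et al. (2019).

Karimireddy et al. (2021) showed that permutation-invariant methods suffer an error floor under additive noise. Our examples lie in the regime where no floor exists and the cost does converge to its minimum. Boudou et al. (2026) study how non-affine aggregation interacts with convexity and stability.

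**Inexact gradients.** Gaucher et al. (2026) treat Byzantine optimization as optimization with inexact gradients, and Sangsiri & Tao (2026) study adversarial errors of bounded absolute size. Under relative errors, convergence remains linear on strongly convex costs (de Klerk et al., 2020).

The closest work to Theorem 1 is by Vernimmen & Glineur (2025). They analyze relative errors on smooth convex costs and bound the gradient norm in terms of the initial excess cost. The usual $O(1/S)$ argument for the cost needs the iterates to stay in a bounded region, and Theorem 1 gives the exact price of dropping that assumption. We know of no earlier appearance of the exponent $\cos\alpha$. The potential function in our proof is the classical one (see Bansal & Gupta, 2019).

**Descent curves.** Exact descent on a convex cost has length at most $2^{O(d\log d)}$ times the initial distance to a minimizer (Manselli & Pucci, 1991; Gupta et al., 2021). Daniilidis et al. (2018) use helices to build long curves under a relaxed cone condition. Bolte & Pauwels (2020) give convex costs on which several other methods fail to converge. These examples stay in a fixed bounded region, whereas ours must leave it.

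Superposing ever faster helices is a device of Nash (1954). We also recall an unpublished exponential lower bound on the length of exact gradient curves, attributed to Angel, Bubeck, Merchán and Nazarov. The doubling phase of our Lemma 2 is a construction of that kind.

Our contributions are Theorem 1 and Theorem 2(i). We prove Theorem 2(ii) to show that part (i) has the right order, and we make no priority claim for it. Its proof refines the mean-width argument of Manselli and Pucci, and uses the descent condition of Absil et al. (2005).

## 6 CONCLUDING REMARKS

On convex costs, a bound on the angle of each update gives a polynomial bound on the drift at a finite horizon, and a triply exponential bound in the limit. Up to the constants in the theorems, neither can be improved for the rules of AGGREGATHOR, even against one Byzantine worker.

The lower bounds use worst-case costs and data, and sufficiently small learning rates. They do not cover servers that keep a history, project or regularize. We leave open whether the exponent $\cos\alpha$ is attained with one learning-rate schedule for all horizons, and what the exact constant at the top of the tower is.

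---

# Supplementary Proofs

Auxiliary notation is local to each proof.

## A Steering

*Proof of Lemma 1.*

**(The data).** The cost strictly decreases along $z$, so the arc is embedded. For small $\varepsilon$, the points $x=z(t)+w$ with $a<t<b$, $w\perp z'(t)$ and $\|w\|<\varepsilon$ form a tube on which $(t,w)$ are smooth coordinates. On this tube $\nabla t$ is bounded uniformly in $\varepsilon$, and $\nabla\|w\|$ is a unit vector wherever $w\ne0$.

Let $g^\perp(t)$ be the component of $\nabla Q(z(t))$ orthogonal to $z'(t)$. Then $\|g^\perp(t)\|\le\sin\alpha\,\|\nabla Q(z(t))\|$. Choose two smooth functions with values in $[0,1]$:

- $\chi_1$ equals 1 on $[0,t_1]$ and has compact support in $(a,b)$;
- $\chi_2$ equals 1 near 0, vanishes on $[0.9,\infty)$, and satisfies $|\chi_2'|\le2$.

Set
$$R(x)=-\chi_1(t)\,\chi_2(\|w\|/\varepsilon)\,\langle g^\perp(t),w\rangle$$
in the tube, and $R=0$ elsewhere. Since $g^\perp\perp z'$, the gradient of $\langle g^\perp(t),w\rangle$ is $g^\perp(t)+O(\|w\|)$. For small $\varepsilon$ we get
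$$\|\nabla R(x)\|\le3\|g^\perp(t)\|+O(\varepsilon)\le4\sin\alpha\,\|\nabla Q(x)\| .$$
Moreover, $\nabla R(z(t))=-g^\perp(t)$ for $t\in[0,t_1]$.

This gives the noise level $\nu$, and $\|V_k\|\le B\|g_k\|$ whatever the signs. Since $\theta$ is odd, the fault-free execution is unbiased.

**(The attack).** With probability $\pi(x)=\min\{1,\ \sin\alpha\,\|\nabla Q(x)\|/\|\nabla R(x)\|\}$, the Byzantine worker picks the sign that maximizes $\theta$. Otherwise it picks a fair sign. The choice is irrelevant where $\nabla R=0$.

The larger of two numbers is their mean plus half their distance, so maximizing gives $\mathbb E\theta=\beta$. The expected update is therefore
$$H=\nabla Q+\pi\nabla R .$$
The second term is the projection of $\nabla R$ on the centered ball of radius $\sin\alpha\,\|\nabla Q\|$. This proves (i), and shows that $H$ is Lipschitz.

**(Tracking).** On $z([0,t_1])$, the field $H$ is the tangential component of $\nabla Q$. The solution of $\dot X=-H(X)$ started at $z(0)$ thus follows the arc and reaches $z(t_1)$ at time $S(t_1)$.

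The iterates satisfy $x_{k+1}=x_k-\gamma_k(H(x_k)+\xi_k)$, where the $\xi_k$ are uniformly bounded martingale differences. By Doob's inequality,
$$\mathbb E\max_{j\le K}\Big\|\sum_{k<j}\gamma_k\xi_k\Big\|^2=O\Big(\sum_{k<K}\gamma_k^2\Big)=O\big(\sup_k\gamma_k\big).$$
The local errors of Euler's scheme along $X$ also sum to $O(\sup_k\gamma_k)$. The discrete Grönwall inequality gives (ii). ∎

## B Finite Horizon: Leeway and Slowdown

### Proof of Theorem 1(i)

Take $x^*=0$, and define
$$\tau_k=1/L+S_k,\qquad W_k=\|x_k\|^2+2\tau_kQ(x_k).$$
Fix $k<K$. Write $x,g,\gamma$ for $x_k,g_k,\gamma_k$, and put $v=\mathbb E_kV_k$ and $\tau=\tau_{k+1}$. Let $\epsilon=2\gamma LB^2$. By assumption $\epsilon\le\cos^2\alpha$, so $c=\sqrt{\cos^2\alpha-\epsilon}$ lies in $[0,1)$.

Smoothness and $1+L\tau\le2L\tau$ give
$$\frac{\mathbb E_kW_{k+1}-W_k}\gamma\le-2\langle v,x\rangle+2Q(x)-2\tau\langle v,g\rangle+\tau\epsilon\|g\|^2. \tag{4}$$

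We bound the right side with three inequalities. First, convexity gives
$$Q(x)\le(1-c)Q(x)+c\langle g,x\rangle .$$
Second, Young's inequality gives
$$2\langle cg-v,x\rangle\le\frac{1-c}\tau\|x\|^2+\frac\tau{1-c}\|cg-v\|^2 .$$
Third, the bias condition reads $\|v\|^2\le2\langle v,g\rangle-\cos^2\alpha\,\|g\|^2$, so
$$\|cg-v\|^2\le2(1-c)\langle v,g\rangle-\epsilon\|g\|^2\le(1-c)\big(2\langle v,g\rangle-\epsilon\|g\|^2\big).$$

Hence the right side of (4) is at most $(1-c)\big(2Q(x)+\|x\|^2/\tau\big)\le(1-c)W_k/\tau_k$. Since $c\ge\cos\alpha-\epsilon/\cos\alpha$,
$$\mathbb EW_K\le W_0\exp\sum_{k<K}\Big(1-\cos\alpha+\frac{2\gamma_kLB^2}{\cos\alpha}\Big)\frac{\gamma_k}{\tau_k}.$$

From $u\le\ln(1+u)+u^2/2$ and $\tau_k\ge1/L$ we get $\sum_{k<K}\gamma_k/\tau_k\le\ln(L\tau_K)+1/8$. The remaining terms in the exponent sum to at most $2L^2B^2\sum_{k<K}\gamma_k^2/\cos\alpha\le1/2$. Finally, $W_0\le2r^2$ and $e^{5/8}<2$. Thus $\mathbb EW_K\le4r^2(L\tau_K)^{1-\cos\alpha}$, which contains both claims. ∎

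### Proof of Theorem 1(ii)

Put $\lambda=\tan(\alpha/2)\in(0,1)$ and $m=1/\lambda$. Let $T$ be a positive integer, fixed below, and let $N=(T+2)^2$. All parameters $s,t$ range over $[-1,T+1]$.

**(A curve on the sphere).** Define $y(t)\in\mathbb R^{N+1}$ by
$$y_j(t)=\binom Nj^{1/2}\cos^{N-j}(t/\sqrt N)\,\sin^j(t/\sqrt N),\qquad 0\le j\le N .$$
Then $\langle y(s),y(t)\rangle=\rho(t-s)$, where $\rho(u)=\cos^N(u/\sqrt N)$. We have $\rho''(0)=-1$ and $\rho''''(0)=3-2/N$. So $y$ and $y'$ are orthonormal, and $y''=-y+\kappa$ with $\kappa\perp y,y'$ and $\|\kappa\|^2\le2$.

For $|u|\le\sqrt N$,
$$\rho(u)+m\rho'(u)\le\max\{0,1-mu\}\le e^{-mu}. \tag{5}$$
For $u\ge0$, this holds because the left side equals $\rho(u)\big(1-m\sqrt N\tan(u/\sqrt N)\big)$. For $u<0$, it follows from $\rho\le1$ and $|\rho'(u)|\le|u|$.

**(The cost).** For a small $\varepsilon_0>0$, define
$$w(t)=e^{\lambda t}y(t),\qquad g(t)=\varepsilon_0e^{-mt}\big(y(t)-my'(t)\big),$$
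$$Q_0(x)=\max\Big\{0,\ \max_s\,\langle g(s),x\rangle\Big\}.$$
By (5),
$$\langle g(s),w(t)\rangle=\varepsilon_0e^{\lambda t-ms}(\rho+m\rho')(t-s)\le\varepsilon_0e^{(\lambda-m)t}=\langle g(t),w(t)\rangle .$$
So $g(t)$ is a subgradient of $Q_0$ at $w(t)$.

Let $Q(x)=\min_w\{Q_0(w)+\frac12\|x-w\|^2\}$ be the Moreau envelope of $Q_0$. It is convex and nonnegative, vanishes at 0, and has a 1-Lipschitz gradient. At $z(t)=w(t)+g(t)$ the minimum is attained at $w(t)$. Therefore
$$\nabla Q(z(t))=g(t),\qquad Q(z(t))\ge\varepsilon_0e^{(\lambda-m)t},\qquad\|z(t)\|\ge\langle z(t),y(t)\rangle\ge e^{\lambda t}. \tag{6}$$

**(The angle).** Put $\varepsilon=\varepsilon_0e^{-(m+\lambda)t}$ and $b=1+\varepsilon(m^2+1)$. Differentiating gives
$$z'=e^{\lambda t}(\lambda y+by'-\varepsilon m\kappa).$$
The vector $-g$ is a positive multiple of $y'-\lambda y$. The cosine of the angle between $z'$ and $-g$ is thus at least
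$$\frac{b-\lambda^2}{\sqrt{1+\lambda^2}\,\sqrt{\lambda^2+b^2+2\varepsilon^2m^2}} .$$
At $\varepsilon=0$ this equals $(1-\lambda^2)/(1+\lambda^2)=\cos\alpha$. Its logarithmic derivative in $\varepsilon$ at that point is $(m^2+1)\big(\frac1{1-\lambda^2}-\frac1{1+\lambda^2}\big)>0$. For some $\varepsilon_0$ depending only on $\alpha$, the angle is therefore at most $\alpha$ on the whole arc.

**(The clock).** The integrand in Lemma 1(ii) lies between two positive multiples of $e^{(m+\lambda)t}$, with constants depending only on $\alpha$. We can thus choose $T=O_\alpha(\log S)$ so that some $t_1\in(0,T]$ has $S(t_1)=S$. This $t_1$ satisfies $e^{(m+\lambda)t_1}=\Theta_\alpha(S)$. Now
$$\frac{2\lambda}{m+\lambda}=1-\cos\alpha,\qquad\frac{m-\lambda}{m+\lambda}=\cos\alpha .$$
So (6) and Lemma 1 give both bounds.

Finally, $r=\|z(0)\|$ depends only on $\alpha$. Replacing $Q(x)$ by $Q(rx)/r^2$ and $z$ by $z/r$ makes $\|x_0\|=1$, and preserves $L$, the angles and the clock. ∎

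## C Infinite Horizon: Leeway and Convergence

### Proof of Theorem 2(i)

Let $q=\lceil2\log_2(7/\sin\alpha)\rceil$. We work in $\mathbb R\times\mathbb C^{p+q+1}$, viewed as a subspace of $\mathbb R^d$. We first build a positive trigonometric sum, then a spiral, then a cost.

**Lemma 2.** *There are numbers $A_j>0$, $B_j\ge0$ and $\omega_j>0$, for $0\le j\le p+q$, with $A_0=\omega_0=1$ and $B_0=0$, such that*
$$P(s)=\sum_j\frac{A_j\sin\omega_js+B_j(1-\cos\omega_js)}{\omega_j}>0\qquad\text{for }0<s\le2,$$
*and*
$$A_p\ge2^{2^p},\qquad\sum_jB_j\le8A_p,\qquad\sum_jA_j\ge2^qA_p,$$
$$\sum_j\frac{B_j}{\omega_j}\le1,\qquad\sum_{j\ge1}\frac{A_j+B_j}{\omega_j^2}\le1 .$$

*Proof.* Write $h_j=A_0+\dots+A_j$. The coefficients are chosen in two phases.

- For $1\le j\le p$, put $r_j=2^{2^{p-j}+1}$, $A_j=r_jA_{j-1}$ and $B_j=r_jA_j$.
- For $j>p$, put $A_j=h_{j-1}$ and $B_j=0$.

Then $A_p=2^{2^p-1+p}$ and $B_p=4A_p$. Also $B_j=2B_{j-1}$ for $2\le j\le p$, and $h_{p+q}=2^qh_p$. This gives the first three inequalities.

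We choose the frequencies one after another. Let $P_j$ be the sum of the terms of index at most $j$, so that $P_j(0)=0$ and $P_j'(0)=h_j$. The function $P_0=\sin$ is positive on $(0,2]$. Assume that $P_{j-1}$ is too.

The function $A_j\sin\sigma+B_j(1-\cos\sigma)$ is nonnegative on $[0,\pi]$. Its global minimum is $B_j-\sqrt{A_j^2+B_j^2}$. This is at least $-A_j^2/(2B_j)=-A_{j-1}/2$ in the first phase, and it equals $-h_{j-1}$ in the second. In both phases, therefore,
$$A_j\sin\sigma+B_j(1-\cos\sigma)\ge-h_{j-1}\min\{1,\sigma/\pi\}\qquad(\sigma\ge0).$$

Choose $s_0$ such that $P_{j-1}(s)>h_{j-1}s/2$ on $(0,s_0]$. On this interval $P_j>0$ whatever $\omega_j$ is. On $[s_0,2]$ we have $P_j\ge P_{j-1}-h_{j-1}/\omega_j$, which is positive for large $\omega_j$. Taking the frequencies large also gives the last two inequalities. ∎

**(The spiral).** Put $b_j=\sqrt{A_j+B_j}$ and $\lambda=\sqrt{A_p}\ge2^{2^{p-1}}$. Define
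$$y(t)=\Big(1,\ \Big(\frac{b_j}{\omega_j}e^{i\omega_jt}\Big)_j\Big),\qquad u(t)=\Big(\sum_j\frac{B_j}{\omega_j},\ \Big(\frac{iA_j-B_j}{b_j}e^{i\omega_jt}\Big)_j\Big).$$
Expanding the real inner product gives
$$\langle u(s),y(t)\rangle=P(t-s). \tag{7}$$

The norm $\|y\|$ is constant and at most $\sqrt3$, so $y'\perp y$. Also $\|y'\|^2=\sum_jb_j^2\ge2^q\lambda^2$. The $j$-th complex coordinate of $u-y'$ has squared modulus $2B_j^2/b_j^2\le2B_j$, so $\|u-y'\|^2\le17\lambda^2$. Consequently
$$\|y'+\lambda y-u\|\le6\lambda\le6\cdot2^{-q/2}\|y'+\lambda y\|\le\tfrac67\sin\alpha\,\|y'+\lambda y\| .$$

Let $z(t)=e^{\lambda t}y(t)/\|y\|$. Then $\|z(t)\|=e^{\lambda t}$, and the angle between $z'(t)$ and $u(t)$ is at most $\arcsin(\frac67\sin\alpha)<\alpha$.

**(The cost).** Let $\psi$ vanish on $(-\infty,0]$, with $\psi'(\sigma)=e^{-1/\sigma}$ for $\sigma>0$. It is smooth and convex, and $\psi'$ and $\psi''$ are bounded. For large $N$, define
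$$Q(x)=\int_{-1}^1e^{-Ns}\,\psi\big(-\langle u(s),x\rangle\big)\,ds .$$
This is a smoothed hinge loss for a linear classifier with examples $u(s)$. It is smooth, convex and nonnegative, and its gradient is Lipschitz. It vanishes at 0. By (7) and Lemma 2, it also vanishes at $z(1)$.

Choose $0<t_1<b<1$ with $\|z(t_1)-z(1)\|\le0.1$. For $t\in[-1/2,b]$, the examples with $s\le t$ contribute nothing to the gradient at $z(t)$, so
$$-\nabla Q(z(t))=\int_t^1e^{-Ns}\,\psi'\big(-\langle u(s),z(t)\rangle\big)\,u(s)\,ds .$$

Since $P(0)=0$ and $P'(0)>0$, the factor $\psi'$ is positive for $t<s\le t+\varepsilon$, for every small enough $\varepsilon$. By compactness, its integral over $[t,t+\varepsilon/2]$ is bounded below uniformly in $t$. The range $s>t+\varepsilon$ therefore carries a fraction $O_\varepsilon(e^{-N\varepsilon/2})$ of the total weight.

As $N\to\infty$, the direction of $-\nabla Q(z(t))$ thus converges uniformly to that of $u(t)$. For large $N$, Lemma 1 applies to $z$ on $[-1/2,b]$.

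**(The end of the run).** The Byzantine worker attacks until the step $K$ of Lemma 1 and behaves correctly afterwards. For small learning rates, $\|x_K-z(1)\|\le0.2$ with probability at least $0.95$.

By (3), applied to the minimizer $z(1)$, the sequence $\|x_k-z(1)\|^2$ is a nonnegative supermartingale for $k\ge K$. Starting from at most $0.04$, it ever reaches 1 with probability at most $0.04$. So with probability at least $0.9$, we have $\|x_k\|\ge e^\lambda-1$ for all $k\ge K$. ∎

**Remark.** Damaskinos et al. (2019, Lemma 2) also assume that $\nabla Q(x)$ points roughly along $x$ far from the origin. To meet this assumption, add to $Q$ a smooth convex radial term that vanishes for $\|x\|\le2e^\lambda$ and has gradient $x$ outside a larger ball. The proof is unchanged, and $\nabla Q(x)=x+O(1)$.

### Proof of Theorem 2(ii)

We need a bound on the length of certain polygons.

**Lemma 3.** *Let $0<c\le1$ and $\zeta=c/(200d)^d$. Let $Y_0,\dots,Y_N$ lie in the unit ball of $\mathbb R^d$. Suppose that for each $j<N$ some unit vector $u_j$ satisfies*
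$$\langle u_j,Y_i-Y_j\rangle\ge c\,\|Y_{j+1}-Y_j\|\qquad\text{for all }i>j .$$
*Then the polygon through these points has length $T\le\zeta^{-5^{d+1}}$.*

*Proof.* Let $Y:[0,T]\to\mathbb R^d$ parametrize the polygon by arc length, and put $\delta_i=\zeta^{5^i}$. Unit balls of dimension at most $d$ have volume between $d^{-d}$ and 6. A point has zero-dimensional volume 1.

**(Fat sets).** Let $U\ni0$ be a compact convex subset of a $k$-dimensional subspace. For $1\le i\le k$, let $w_i(U)$ be the minimum of $\max_{u\in U}\operatorname{dist}(u,E)$ over linear subspaces $E$ of dimension $i-1$. By projection, $E$ can be taken inside the given subspace. Call $U$ *$k$-fat* if $w_i(U)\ge6^k\delta_i$ for all $i\le k$.

Even the weaker bounds $w_i(U)\ge6^k\delta_i/3$ imply that $U$ contains a translate of an ellipsoid $\mathcal E$ with decreasing semi-axes $a_i\ge\delta_i$. Indeed, John's theorem gives $o+\mathcal E\subseteq U\subseteq o+k\mathcal E$. Since $0\in U$, we get $U\subseteq2k\mathcal E$, hence $w_i(U)\le2ka_i$.

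**(Frames).** A *frame of rank $k$* consists of:

- an interval $J=[t_0,t_1]\subseteq[0,T]$;
- a $k$-fat subset $D$ of the unit ball;
- a lower semicontinuous convex function $p:D\to[0,2|J|]$ with $p(0)=0$;
- a number $\kappa$ with $0\le\kappa\le6^d\sum_{i>k}\delta_i$, so that $\kappa<c$.

For $t\in J$, define three functions on $D$:
$$\phi_t(u)=\langle u,Y(t)\rangle+\kappa t,\qquad h_t=\min\Big\{\phi_{t_1}-p,\ \min_{t\le s\le t_1}\phi_s\Big\},\qquad e_t=\phi_t-h_t .$$
The function $h_t$ is nondecreasing in $t$. The function $e_t$ is nonnegative, convex and lower semicontinuous, with $e_t(0)=0$ and $e_{t_1}=p$. For $t\le t'$,
$$e_t=\max\Big\{e_{t'}+\phi_t-\phi_{t'},\ \max_{t\le s\le t'}(\phi_t-\phi_s)\Big\}. \tag{8}$$
Since $\phi_t$ is 2-Lipschitz in $t$, so is $e_t$.

Call a time $t$ *good* if it has a *witness*, that is, a point $u\in D$ with $e_t(u)=0$ and $\partial_t\phi_t(u)\ge c$. The *mass* of the frame is $\mu=\int_D(h_{t_1}-h_{t_0})$. We prove by induction on $k$ that
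$$|\{\text{good times}\}|\le C_k\,\mu+k\zeta|J|,\qquad C_k=\zeta^2/\delta_{k+1}. \tag{9}$$
For $k=0$ no time is good, because $D=\{0\}$ and $\kappa<c$.

Let $k\ge1$. For a dyadic subinterval $I=[r,r']$ of $J$, put
$$U_I=\{u\in D:\ e_{r'}(u)\le2|I|\}.$$
Then $U_J=D$ is $k$-fat. Call $I$ *stopped* if it is maximal among the dyadic intervals for which $U_I$ is not $k$-fat. For such $I$, let $\mu_I=\int_D(h_{r'}-h_r)$. Let $\mu_0=\mu-\sum_I\mu_I$, which is the integral of $\int_D\partial_th_t$ over the times outside the stopped intervals.

**(Outside the stopped intervals).** Let $t$ be a good time in no stopped interval. For every dyadic $I\ni t$, the set $U_I$ is $k$-fat and lies in $\{e_t\le4|I|\}$. Letting $|I|\to0$ shows that the convex set $Z_t=\{e_t=0\}$ has volume at least $d^{-d}\delta_1\cdots\delta_k$.

The affine function $\partial_t\phi_t$ is nonnegative on $Z_t$. It is at least $c/2$ on the half-size copy of $Z_t$ about the witness. So $\int_{Z_t}\partial_t\phi_t\ge\zeta\delta_k^2$.

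For fixed $u$, we have $\partial_th_t(u)=\partial_t\phi_t(u)$ at almost every $t$ with $e_t(u)=0$. By Fubini's theorem, the good times outside the stopped intervals have measure at most $\mu_0/(\zeta\delta_k^2)\le C_k\mu_0$.

**(A frame of lower rank).** Let $I=[r,r']$ be stopped, with parent $\hat I$. Write $\ell=|I|$ and $U=U_I$. On $U_{\hat I}$ we have $e_{r'}\le6\ell$, so $\frac13U_{\hat I}\subseteq U$ by convexity. Hence $w_i(U)\ge6^k\delta_i/3$ for all $i$.

Since $U$ is not $k$-fat, there are $j\le k$ and a subspace $E$ of dimension $j-1$, inside the span of $U$, whose orthogonal projection $\Pi$ satisfies
$$\|u-\Pi u\|\le6^k\delta_j\le\varrho:=6^d\delta_j\qquad(u\in U).$$
Define a new frame on $I$ by
$$\tilde D=\Pi U,\qquad\tilde p(v)=\min\{e_{r'}(u):u\in U,\ \Pi u=v\},\qquad\tilde\kappa=\kappa+\varrho .$$
For $i<j$ we have $w_i(\tilde D)\ge6^k(\delta_i/3-\delta_j)\ge6^{k-1}\delta_i$. So this is a frame of rank $j-1$.

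For $u\in U$ and $s\le t$ in $I$,
$$0\le(\tilde\phi_t-\tilde\phi_s)(\Pi u)-(\phi_t-\phi_s)(u)\le2\varrho(t-s). \tag{10}$$
A witness $u$ of a good time $t\in I$ lies in $U$, because $e$ is 2-Lipschitz in time. By (8) and (10), $\Pi u$ is a witness for $t$ in the new frame.

**(The mass of the new frame).** On $U$, write
$$\Gamma=h_{r'}-h_r=\max\Big\{0,\ \max_{s\in I}H_s\Big\},\qquad H_s=\phi_{r'}-\phi_s-e_{r'} .$$
Each $H_s$ is concave, with values in $[-4\ell,2\ell]$. Let $X=\{u\in U:\Gamma(u)\ge10\delta_j\ell\}$.

By (10), the integrand of the new mass at $v$ is at most $\Gamma(u)+2\varrho\ell$, where $u$ attains $\tilde p(v)$. Therefore
$$\tilde\mu\le6(10\delta_j+2\varrho)\ell+2\ell\operatorname{vol}_{j-1}(\Pi X). \tag{11}$$

By concavity of the $H_s$, we have $\Gamma\ge\delta_j\ell$ on the set $(1-\delta_j)X+\delta_jU$. Let $o+\mathcal E\subseteq U$ be the ellipsoid found above. Over each point of $(1-\delta_j)\Pi X+\delta_j\Pi o$, that set contains a translate of $\delta_j(\mathcal E\cap E^\perp)$.

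The section $\mathcal E\cap E^\perp$ has dimension $m=k-j+1$. By eigenvalue interlacing, its volume is at least $d^{-d}\delta_j\cdots\delta_k$. Hence
$$\mu_I\ge\ell\,(2d)^{-d}\,\delta_j^{m+1}(\delta_j\cdots\delta_k)\operatorname{vol}_{j-1}(\Pi X)\ge\ell\,(2d)^{-d}\delta_k^3\operatorname{vol}_{j-1}(\Pi X).$$
The last step uses $(m+1)5^j+\sum_{i=j}^k5^i\le3\cdot5^k$. With (11), we obtain
$$\tilde\mu\le\zeta^{-1}\big(\delta_j\ell+\delta_k^{-3}\mu_I\big).$$

By induction, the good times in $I$ have measure at most
$$C_{j-1}\tilde\mu+(j-1)\zeta\ell\le\zeta\delta_k^{-4}\mu_I+j\zeta\ell\le C_k\mu_I+k\zeta\ell .$$
Summing over the stopped intervals and adding the times outside them proves (9).

**(Conclusion).** Apply (9) with $k=d$, $J=[0,T]$, $D$ the unit ball, $p=0$ and $\kappa=0$. The mass is at most 12. The first fraction $c$ of the $j$-th edge consists of good times, with witness $u_j$. So $cT\le12C_d+d\zeta T$, which gives $T\le1/\delta_{d+1}$. ∎

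We return to the theorem, and take $x^*=0$. A run that meets a zero gradient stays there, so we may stop it at that point.

**(Blocks).** Put $a=1-\sin\alpha$ and $\sigma=a/(100LB^2)$. The means $v_k=\mathbb E_kV_k$ satisfy $\langle v_k,g_k\rangle\ge a\|g_k\|^2$ and $\|v_k\|\le B\|g_k\|$.

From an index after which $\gamma_k\le\sigma$, cut the steps into consecutive blocks whose learning rates sum to between $\sigma$ and $2\sigma$. Consider a block that starts at $x$, with gradient $g$, and ends at $x'$. Set $\xi_k=(V_k-v_k)/\|g\|$ if $\|g_k\|\le2\|g\|$, and $\xi_k=0$ otherwise. These are martingale differences with second moment at most $4B^2$.

Call the block *quiet* if every partial sum of $\gamma_k\xi_k$ within it has norm at most $a\sigma/16$. The series $\sum_k\gamma_k\xi_k$ converges almost surely, so all but finitely many blocks are quiet. If $\sum_k\gamma_k^2$ is small enough, the blocks can start at step 0, and by Doob's inequality they are all quiet with probability at least $0.9$.

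In a quiet block, induction on $k$ gives
$$\|x_k-x\|\le5B\sigma\|g\|,\qquad\|g_k-g\|\le\frac a{20B}\|g\|. \tag{12}$$
Hence $\langle v_k,g\rangle\ge0.85\,a\|g\|^2$. With $c=a/(20B)$, smoothness yields
$$Q(x)-Q(x')\ge\Big(0.85-\frac1{16}-\frac18\Big)a\sigma\|g\|^2\ge\frac{a\sigma}2\|g\|^2\ge2c\,\|g\|\,\|x'-x\|. \tag{13}$$

**(Confinement).** Let $X_0,X_1,\dots$ be the endpoints of the blocks, starting where all blocks are quiet. Put
$$\ell_j=\|X_{j+1}-X_j\|,\qquad u_j=-\frac{\nabla Q(X_j)}{\|\nabla Q(X_j)\|},\qquad m_j=\max_{i\le j}\|X_i\|,\qquad Y_j=\frac{X_j}{m_j}.$$

For $i>j$, the point $m_jY_i$ lies on the segment from 0 to $X_i$, so its cost is at most $Q(X_{j+1})$. Convexity and (13) give
$$\langle u_j,Y_i-Y_j\rangle\ge2c\,\ell_j/m_j .$$
Since $m_{j+1}-m_j\le\ell_j$, we also have $\|Y_{j+1}-Y_j\|\le2\ell_j/m_j$. Lemma 3 therefore applies to every initial segment of $(Y_j)$. It gives
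$$\sum_j\frac{\ell_j}{m_j}\le\frac1{2c}\sum_j\|Y_{j+1}-Y_j\|\le\Lambda:=\frac{\zeta^{-5^{d+1}}}{2c}=\exp\exp O_{\alpha,B}(d).$$

The numbers $R_j=\|X_0\|+\sum_{i<j}\ell_i$ satisfy $R_j\ge m_j$, so $R_{j+1}\le R_j(1+\ell_j/m_j)$. Thus $R_j\le e^\Lambda\|X_0\|$ for all $j$.

**(Convergence).** The sequence $(X_j)$ has finite length, so it converges. By (13) its gradients tend to zero, so its limit is a minimizer. By (12) the whole sequence $(x_k)$ has the same limit. If all blocks are quiet from step 0, then (12) also gives $\sup_k\|x_k\|\le2e^\Lambda\|x_0\|$. ∎
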